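\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Optimal Rates for Active Learning\\ with Unknown Asymmetric Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-parametric active learning when each label is flipped with an unknown probability that depends on its class. Minimax rates under such noise have been available only for passive learners. For active learners they were incomplete even with clean labels, once the smoothness $\beta$ of the regression function exceeds one. We give an adaptive algorithm that attains the minimax exponent for every $\beta>0$ and every margin exponent $\alpha\in(0,1]$. We also compute this exponent in a wide range of cases, including all $\beta\le2$ in dimension at least two, and all $\beta$ with $\alpha\beta\le1$. Under the usual identifiability conditions alone, not knowing the noise removes the entire polynomial advantage of active learning. The advantage returns, by an amount that we quantify, when the regression function comes near its extrema only on a small set. Our main tool is a bound showing that smoothness and margin together limit the size of the decision boundary. As a consequence, the rate conjectured for clean labels and $\beta>1$, which was also the best known upper bound, is not the minimax rate for any $0<\alpha<1$.
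\end{abstract}

\section{Introduction}
Labels that are expensive enough to justify active learning usually come from people or experiments that make mistakes, and false positives need not occur as often as false negatives.

We consider a learner that chooses where to request labels, and receives each one after it has been flipped with an unknown, class-dependent probability. Such noise moves the optimal decision threshold away from $1/2$. Conditions under which the threshold can be identified were given by \citet{scott2013} and \citet{menon2015}. Finite sample guarantees followed \citep{scott2015,rk2019a,rk2019b,dejuan2026}. In particular, \citet{rk2019a} showed that a passive learner can ignore the distinction between known and unknown noise at a logarithmic cost. For a $\beta$-H\"older regression function on $[0,1]^d$ with $\beta\le1$ and margin exponent $\alpha$, it still attains the rate $n^{-\beta(1+\alpha)/(2\beta+d)}$ of \citet{at2007}. We know of no corresponding analysis for active learners.

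The active problem has also remained partly open without noise. For nearly uniform marginals, \citet{minsker2012} proved a lower bound of order $n^{-\beta(1+\alpha)/(2\beta+d-\alpha\beta)}$, which is attainable up to logarithms when $\beta\le1$. For $\beta>1$ he conjectured the slower rate $n^{-\beta(1+\alpha)/(2\beta+d-\alpha)}$; see the account of \citet{lck2017}. Those authors attained the slower rate and proved it optimal at $\alpha=1$. This left a polynomial gap for every $\beta>1$ and $0<\alpha<1$.

Here we address both questions with one algorithm. Let $d_*\in[0,d]$ be a covering dimension of the set where the regression function is nearly $0$ or nearly $1$; the value $d_*=d$ is always admissible. Up to logarithmic factors, the algorithm has excess risk at most $n^{-r_1}$, where
\begin{align}\label{eq:r1}
r_1:=\frac{\beta(1+\alpha)}{2\beta+\max\{d_*,\ d-\min(\alpha\beta,1)\}}.
\end{align}
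When $\beta\le2$ and $\alpha\beta>1$, the bound sharpens to $n^{-r_2}$, where
\begin{align}\label{eq:r2}
r_2:=\min\left\{\frac{\beta(1+\alpha)}{2\beta+\max\{d_*,\ d-\alpha\beta\}},\ \frac{2\beta}{2\beta+d-1}\right\}.
\end{align}
Under the customary condition $\alpha\beta\le d$, we prove that $r_2$ is the minimax exponent throughout its range, and that $r_1$ is the minimax exponent if $\alpha\beta\le1$, or $1/\alpha$ is an integer, or $d_*\ge d-1$. For the remaining parameters we do not obtain a closed form, but we prove that the algorithm is still optimal.

Setting $d_*=d$ returns the passive rate, so an active learner can pay a polynomial price for not knowing the noise. Setting $d_*=0$ gives the rates for clean labels. These are polynomially faster than the conjectured rate whenever $\beta>1$ and $0<\alpha<1$.

\section{Problem Setup}
Let $\X=[0,1]^d$. We take the marginal distribution $\mu$ to be Lebesgue measure; a density bounded away from zero and infinity would change only constants. The clean label $Y\in\{0,1\}$ has regression function $\eta(x)=\mathbb{P}[Y=1\mid X=x]$, and we write $f:=\eta-1/2$. The excess risk of a classifier $\phi$ over the Bayes classifier $\phi_*=\one\{f\ge0\}$ is
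\begin{align*}
\exc(\phi)=\int 2|f|\cdot\one\{\phi\ne\phi_*\}\,d\mu .
\end{align*}
A label equal to $y$ is flipped with probability $p_y\ge0$. The observed label at $x$ therefore has mean
\begin{align}\label{eq:g}
g(x):=p_0+(1-p_0-p_1)\,\eta(x).
\end{align}
The learner makes at most $n$ queries. It chooses each query point $x\in\X$ as a possibly randomised function of the past, and receives a fresh Bernoulli label with mean $g(x)$. It then outputs a classifier $\hat\phi$, which is judged on clean labels.

This is the query model of \citet{castro2008} and \citet{lck2017}. Lower bounds in it apply also to learners who select from an unlabelled pool. Conversely, with a large enough pool each query can be replaced by an unused point arbitrarily close to it.

\section{Approach -- roadmap}
By (\ref{eq:g}), the Bayes classifier thresholds $g$ at $\theta:=(1+p_0-p_1)/2$. The following observation \citep{menon2015,rk2019a} expresses $\theta$ through $g$ alone.

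\begin{lemma}\label{lem:theta}
We have $g-\theta=(1-p_0-p_1)f$. If $p_0+p_1<1$, $\min\eta=0$ and $\max\eta=1$, then $\theta=(\min g+\max g)/2$.
\end{lemma}
\begin{proof}
The first claim rearranges (\ref{eq:g}). For the second, $\min g=p_0$ and $\max g=1-p_1$.
\end{proof}

An active learner thus has three searches to make: for the minimum of $g$, for its maximum, and for the set where $g$ crosses $\theta$. We carry out all three on the tree of dyadic cubes. At each depth the budget determines how many cubes can be refined. The first two searches refine the cubes with the most extreme fitted values. The third refines the cubes that contain the largest volume of undecided points. We bound the resulting risk by a quantity $\Psi$ that depends on the particular $\eta$, estimate $\Psi$ geometrically, and finally show that $\Psi$ is also a lower bound.

\subsection{Main Assumptions and Relation to Previous Work}
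The first two assumptions make the threshold identifiable \citep{scott2013,menon2015}.

\begin{assumption}[Informative labels]\label{as:gap}
$p_0+p_1\le1-\gamma$, where $\gamma\in(0,1)$.
\end{assumption}
\begin{assumption}[Full range]\label{as:range}
$\min\eta=0$ and $\max\eta=1$.
\end{assumption}

The next two are standard in non-parametric classification \citep{mammen1999,at2007}. Put $\ell:=\lceil\beta\rceil-1$. Let $\|\eta\|_\beta$ be the least number that bounds all partial derivatives of $\eta$ of order at most $\ell$, as well as the $(\beta-\ell)$-H\"older constants of those of order $\ell$. We use one constant $L\ge1$ in all the remaining assumptions.

\begin{assumption}[Smoothness]\label{as:smooth}
$\|\eta\|_\beta\le L$, where $0<\beta\le\bar\beta$.
\end{assumption}
\begin{assumption}[Margin]\label{as:margin}
$\mu(|f|\le t)\le Lt^\alpha$ for all $t>0$, where $\alpha\in(0,1]$.
\end{assumption}

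For $\beta\ge1$ no larger $\alpha$ is compatible with Assumption \ref{as:range}, since a Lipschitz function that passes from $0$ to $1$ has $\mu(|f|\le t)\ge ct$ for small $t$. We do not treat $\alpha>1$ with $\beta<1$. Assumption \ref{as:margin} allows no mass on $\{f=0\}$; \citet{kyz2022} showed that such mass can itself remove the gains of active learning.

Our last assumption is a form of the near-optimality dimension used in stochastic optimisation \citep{bubeck2011}.

\begin{assumption}[Extremal dimension]\label{as:dim}
For all $t\in(0,1]$ the set $\{\min(\eta,1-\eta)\le t\}$ can be covered by at most $Lt^{-d_*/\beta}$ cubes of side $t^{1/\beta}$, where $d_*\in[0,d]$.
\end{assumption}

With $d_*=d$ and $L\ge2^d$ this holds for every $\eta$. Let $\cP(L)$ be the class of triples $(\eta,p_0,p_1)$ satisfying Assumptions \ref{as:gap}--\ref{as:dim}. Let $\cP_0(L)$ be the noise-free class, in which $p_0=p_1=0$ and only Assumptions \ref{as:smooth} and \ref{as:margin} are imposed. The minimax risks with $n$ queries are
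\begin{align*}
\M(n,L):=\inf_{\hat\phi}\sup_{\cP(L)}\E\,\exc(\hat\phi),\qquad
\M_0(n,L):=\inf_{\hat\phi}\sup_{\cP_0(L)}\E\,\exc(\hat\phi).
\end{align*}

Several parts of our method have precedents. \citet{rk2019a} estimate $\theta$ from the extreme values of local averages, and \citet{rk2019b} use the one-sided bias of such averages to adapt to unknown smoothness. The active search for an extremum was studied by \citet{minsker2013} and \citet{wang2018}, the latter with lower bounds local to a given function. Refining a prescribed number of top-ranked cells per depth is an idea of \citet{bartlett2019}, and running an optimiser over a grid of smoothness values is one of \citet{grill2015}. We combine classifiers across smoothness values as \citet{lck2017} do. Covering numbers of near-level sets govern the bounds of \citet{bachoc2021} for level set approximation. What is new is the bound on these covering numbers in terms of $\alpha$ and $\beta$, the analysis of ranking by undecided volume, and the lower bounds that match it.

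\subsection{Notation and tools}
A \emph{cell} of level $j\ge0$ is a closed dyadic subcube of $\X$ of side $2^{-j}$. We put $\eps_j:=2^{-j\beta}$, and write $h=2^{-j}$ and $\eps=\eps_j=h^\beta$ when the level is fixed. For a constant $A\ge1$, define
\begin{align*}
B_j&:=\{x\in\X:|f(x)|\le A\eps_j\},\\
N_j&:=\text{the number of level $j$ cells that meet }\{\min(\eta,1-\eta)\le A\eps_j\},\\
T_j(K)&:=\text{the least volume of $B_j$ left after removing at most $K$ cells of level $j$}.
\end{align*}
We call $B_j$ the \emph{band}. Constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ and in ``large $n$'' may depend on $d,\alpha,\beta,\bar\beta,\gamma,d_*,L$ and $A$, but not on $\eta$, $j$ or $n$. The notation $\tilde O$ also hides powers of $\log n$.

We need to know how many cells the band occupies. For $\beta>1$, a cell that meets $B_j$ lies in $\{|f|\lesssim h\}$, so the margin condition allows at most $O(h^{\alpha-d})$ such cells. This count leads to the conjectured rate. It is wasteful because a smooth function cannot be steep and return to zero frequently in the same region. We make this precise with a stopping-time decomposition in the style of \citet{fp1978}. Related bounds on zero sets of smooth functions are due to \citet{yomdin1984}.

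For $0\le i\le\ell$, let $D_i(x)$ be the largest modulus at $x$ of a partial derivative of $f$ of order $i$.

\begin{defn}[Regular cell]
Given $M>0$, a cell $R$ is \emph{$(i,M)$-regular} if $D_i\le3M$ on $R$, and one fixed partial derivative of order $i$ has modulus at least $M$ throughout $R$.
\end{defn}

\begin{lemma}\label{lem:regular}
Let $R$ be an $(i,M)$-regular cell of side $H\ge h=2^{-j}$. The set $R\cap\{|f|<Mh^i\}$ is empty if $i=0$. In general it is covered by at most $C(j+1)^i(H/h)^{d-1}$ cells of level $j$, where $C$ depends only on $d$ and $i$.
\end{lemma}
\begin{proof}
The case $i=0$ is immediate, and we use induction on $i$. The derivative that is bounded below is a first derivative of some partial derivative $w$ of $f$ of order $i-1$. It is continuous, so it has constant sign on $R$. Integrating along the corresponding axis gives
\begin{align}\label{eq:slab}
\mu(R\cap\{|w|\le t\})\le 2tH^{d-1}/M\qquad(t>0).
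\end{align}
On a subcell of side $\delta$, every derivative of order $i-1$ varies by at most $3dM\delta$. Call such a subcell \emph{low} if it contains a point with $D_{i-1}\le12dM\delta$. Low subcells lie in $\{|w|\le15dM\delta\}$. By (\ref{eq:slab}), there are at most $30d(H/\delta)^{d-1}$ of them.

Take $x\in R$ with $|f(x)|<Mh^i$. If $D_{i-1}(x)<6dMh$, then $x$ lies in a low subcell of side $h$, and we put all of these in the cover. Otherwise let $\delta$ be the largest dyadic number in $[h,H]$ with $D_{i-1}(x)\ge6dM\delta$. Let $R'\subseteq R$ be a cell of side $\delta$ containing $x$, and put $M':=D_{i-1}(x)/2\ge3dM\delta$.

Derivatives of order $i-1$ vary by at most $M'$ on $R'$, so $R'$ is $(i-1,M')$-regular. Also $M'h^{i-1}\ge Mh^i$. By induction, $R'\cap\{|f|<Mh^i\}$ is covered by $C(j+1)^{i-1}(\delta/h)^{d-1}$ cells of level $j$. By the maximality of $\delta$, either $R'=R$ or $R'$ is low. Hence at most $30d(H/\delta)^{d-1}$ cells $R'$ of side $\delta$ arise as $x$ varies. Multiplying the two counts and summing over the at most $j+1$ values of $\delta$ completes the induction.
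\end{proof}

\begin{lemma}[Size of the band]\label{lem:band}
Under Assumptions \ref{as:smooth} and \ref{as:margin}, the band $B_j$ is a union of sets $B_{j,H}$, indexed by the dyadic numbers $H\in[h,1]$, such that:
\begin{enumerate}
\item[(i)] $B_{j,H}$ is covered by $\lesssim(j+1)^{\ell}H^{\alpha\beta-1}h^{1-d}$ cells of level $j$;
\item[(ii)] if $\beta\le2$, then $\mu(B_{j,H})\lesssim\eps H^{-\beta(1-\alpha)}$.
\end{enumerate}
In particular, $B_j$ is covered by $\lesssim(j+1)^{\ell+1}h^{\min(\alpha\beta,1)-d}$ cells of level $j$.
\end{lemma}
\begin{proof}
Take numbers $a_0\ge\dots\ge a_{\ell+1}\ge L$, and suppose that a point $x$ satisfies
\begin{align}\label{eq:small}
D_i(x)\le a_i(2H)^{\beta-i}\qquad\text{for all }0\le i\le\ell .
\end{align}
By Taylor's theorem, on a cell of side $H$ containing $x$, each derivative of order $i$ differs from its value at $x$ by at most
\begin{align}\label{eq:taylor}
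C\Big(\sum_{i<i'\le\ell}D_{i'}(x)H^{i'-i}+LH^{\beta-i}\Big)\le C_1a_{i+1}H^{\beta-i},
\end{align}
where $C_1\ge1$ depends only on $d$ and $\beta$. We now fix $a_{\ell+1}:=\max\{L,2A\}$ and $a_i:=2C_1a_{i+1}$.

Given $x\in B_j$, let $H$ be the largest dyadic number in $[h,1]$ such that
\begin{align}\label{eq:large}
D_i(x)\ge a_iH^{\beta-i}\qquad\text{for some }0\le i\le\ell,
\end{align}
and let $H=h$ if there is none. Since $D_i\le L<a_i$, condition (\ref{eq:large}) fails at $H=1$. Thus (\ref{eq:small}) holds in either case. Assign to $x$ a cell $R$ of side $H$ that contains it. By (\ref{eq:small}) and (\ref{eq:taylor}) we have $|f|\lesssim H^\beta$ on $R$. Assumption \ref{as:margin} therefore shows that
\begin{align}\label{eq:count}
\text{the number of assigned cells of side $H$ is }\lesssim H^{\alpha\beta-d}.
\end{align}
Let $B_{j,H}$ be the part of $B_j$ in these cells. For $H=h$, both claims follow from (\ref{eq:count}).

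Suppose $H>h$. Take $i$ as in (\ref{eq:large}), and put $M:=D_i(x)/2\ge C_1a_{i+1}H^{\beta-i}$. By (\ref{eq:taylor}), the cell $R$ is $(i,M)$-regular. Moreover $Mh^i\ge2AH^{\beta-i}h^i>A\eps$, so $R\cap B_j\subseteq\{|f|<Mh^i\}$. Lemma \ref{lem:regular} and (\ref{eq:count}) now give (i).

Since $R\cap B_j$ contains $x$, we must have $i\ge1$. If $\beta\le2$, this forces $i=1$. Then (\ref{eq:slab}) with $w=f$ gives $\mu(R\cap B_j)\le2A\eps H^{d-1}/M\lesssim\eps H^{d-\beta}$, and (\ref{eq:count}) gives (ii). The last claim follows by summing (i) over $H$.
\end{proof}

\section{Results}
We first describe how $g$ is estimated on a cell, then estimate the threshold, and then assemble the classifier. Throughout this section,
\begin{align*}
\lambda:=\lceil\log_2n\rceil,\qquad m:=\frac{n}{C_0\lambda^4},\qquad
\mathcal{B}:=\{1/\lambda,2/\lambda,\dots\}\cap(0,\bar\beta],
\end{align*}
where $C_0$ is a large constant depending on $d$ and $\bar\beta$. The set $\mathcal{B}$ contains our trial values of the smoothness. We take $n$ large enough that $m\ge1$ and $1/\lambda\le\beta$.

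\subsection{Local function estimation}
To \emph{measure} $g(x)$ to accuracy $e$, we average $\lceil2\lambda/e^2\rceil$ fresh labels at $x$. By Hoeffding's inequality, conditionally on the past, the error exceeds $e$ with probability at most $2n^{-4}$. We make at most $n$ measurements. Hence the event $\mathcal{G}$ that all of them are accurate has probability at least $1-2n^{-3}$.

To \emph{fit} a cell $Q$ to accuracy $e$, we measure $g$ to that accuracy on a regular product grid in $Q$ with $\lceil\bar\beta\rceil$ nodes per axis. We let $\hat g_Q$ be the polynomial of degree less than $\lceil\bar\beta\rceil$ in each variable that interpolates the measurements.

\begin{lemma}\label{lem:fit}
Under Assumption \ref{as:smooth} there is a constant $W=W(d,\bar\beta,L)$ with the following property. On $\mathcal{G}$, if a cell $Q$ of level $j$ is fitted to accuracy $e\ge\eps_j$, then $|\hat g_Q-g|\le We$ on $Q$.
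\end{lemma}
\begin{proof}
On $Q$, the function $g$ is within $CL\eps_j$ of a Taylor polynomial $P$ of degree $\ell$. Interpolation reproduces $P$, and the measurements differ from $P$ by at most $e+CL\eps_j$ at the nodes. The norm of the interpolation operator depends only on $d$ and $\bar\beta$.
\end{proof}

\begin{algo}[Ranked search with trial smoothness $b$]\label{alg:search}
Begin by examining the cell $\X$. At level $j=0,1,\dots$, put $e_j:=2^{-jb}$ and do the following.
\begin{enumerate}
\item Fit every examined cell of level $j$ to accuracy $e_j$, and compute its score.
\item Keep the $\lfloor me_j^2\rfloor$ best cells, or all of them if there are fewer. Drop the others.
\item Stop if no cell is kept. Otherwise examine the children of the kept cells.
\end{enumerate}
\end{algo}

The scores are specified below. Fitting a child of a level $j$ cell costs $O(\lambda e_j^{-2})$ labels, so each level costs $O(m\lambda)$ labels. For $b\in\mathcal{B}$ we have $me_j^2<1$ once $j\ge\lambda^2/2$. A search therefore has $O(\lambda^2)$ levels and uses $O(m\lambda^3)$ labels, with constants that depend only on $d$ and $\bar\beta$.

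\subsection{Extremum estimation with ranked search}
To estimate $\min g$, run Algorithm \ref{alg:search} for each $b\in\mathcal{B}$, preferring cells with a small value of $\min_Q\hat g_Q$. At every level of every run, take a point at which the best score is attained, and measure $g$ there to accuracy $m^{-1/2}$. Let $\hat g_{\min}$ be the least of these measurements. Define $\hat g_{\max}$ symmetrically, and put $\hat\theta:=(\hat g_{\min}+\hat g_{\max})/2$. This uses $O(m\lambda^4)$ labels.

For the analysis we fix
\begin{align*}
\kappa:=2^{1+1/(2\beta)},\qquad A:=\frac{4W\kappa+2^\beta}{\gamma},\qquad
j_*:=\min\{j\ge0:N_j>m\eps_j^2\}.
\end{align*}
Thus $j_*$ is the first level at which the nearly extremal cells are too numerous to refine. Since $N_j\ge1$, either $j_*=0$ or $m\eps_{j_*-1}^2\ge1$. In both cases,
\begin{align}\label{eq:jstar}
j_*\le1+\lambda/(2\beta)\qquad\text{and}\qquad m^{-1/2}\le2^\beta\eps_{j_*}.
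\end{align}
Let $b^\circ$ be the largest element of $\mathcal{B}$ not exceeding $\beta$. As $\beta-b^\circ\le1/\lambda$, a run with $b=b^\circ$ satisfies
\begin{align}\label{eq:kappa}
\eps_j\le e_j\le\kappa\eps_j\qquad(j\le j_*).
\end{align}

\begin{theorem}[Threshold estimation bound]\label{thm:threshold}
Under Assumptions \ref{as:gap}--\ref{as:smooth}, on the event $\mathcal{G}$,
\begin{align*}
|\hat\theta-\theta|\le(2W\kappa+2^\beta)\,\eps_{j_*}.
\end{align*}
\end{theorem}
\begin{proof}
Every measurement that enters $\hat g_{\min}$ is within $m^{-1/2}$ of a value of $g$, whichever run proposed the point. Hence $\hat g_{\min}\ge\min g-m^{-1/2}$.

For the other direction, consider the run with $b=b^\circ$ and a minimiser $x_0$ of $g$. Suppose that a cell $Q_0\ni x_0$ is examined at a level $j\le j_*$. By Lemma \ref{lem:fit}, its score is at most $\min g+We_j$. If an examined cell scores at least as well as $Q_0$, then a point $x$ at which its score is attained satisfies
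\begin{align}\label{eq:candidate}
g(x)\le\min g+2We_j\le\min g+2W\kappa\eps_j .
\end{align}
This implies $\eta(x)\le A\eps_j$, so there are at most $N_j$ such cells. For $j<j_*$ we have $N_j\le\lfloor me_j^2\rfloor$, and so $Q_0$ is kept.

By induction, a cell containing $x_0$ is examined at level $j_*$. The point proposed at that level satisfies (\ref{eq:candidate}), which gives $\hat g_{\min}\le\min g+2W\kappa\eps_{j_*}+m^{-1/2}$. The maximum is treated in the same way. The theorem follows from (\ref{eq:jstar}) and Lemma \ref{lem:theta}.
\end{proof}

\subsection{Main result: Active learning rates with unknown asymmetric label noise}

\begin{algo}[Active classification with label noise]\label{alg:main}\leavevmode
\begin{enumerate}
\item Compute $\hat\theta$ as above. If the noise probabilities are known, take $\hat\theta=\theta$ instead.
\item For each $b\in\mathcal{B}$ in increasing order, run Algorithm \ref{alg:search}. For an examined cell $Q$ of level $j$, define its undecided set
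\begin{align*}
U_Q:=\{x\in Q:|\hat g_Q(x)-\hat\theta|\le We_j\},
\end{align*}
and prefer cells with large $\mu(U_Q)$. Give each $x\in Q\setminus U_Q$ the label $\one\{\hat g_Q(x)>\hat\theta\}$, unless it already has a label.
\item Let $\hat\phi(x)$ be the label of $x$, or $0$ if it has none.
\end{enumerate}
\end{algo}

The algorithm uses $O(m\lambda^4)$ labels, which is at most $n$ for a suitable $C_0$. Its risk is controlled by
\begin{align}\label{eq:psi}
\Psi(\eta,m):=\max\Big\{\max_{j<j_*}\ \eps_jT_j(m\eps_j^2),\ \ \eps_{j_*}\mu(B_{j_*})\Big\}.
\end{align}
The first term accounts for the parts of the band that the budget does not let us refine. The second accounts for the error in the threshold. We define $\Psi_0(\eta,m)$ in the same way, with $N_j$ replaced by $1$ in the definition of $j_*$.

\begin{theorem}\label{thm:instance}
Under Assumptions \ref{as:gap}--\ref{as:smooth}, for large $n$, with probability at least $1-2n^{-3}$,
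\begin{align*}
\exc(\hat\phi)\lesssim\lambda\,\Psi(\eta,m).
\end{align*}
If the noise probabilities are known, this holds with $\Psi_0$ in place of $\Psi$ and without Assumption \ref{as:range}.
\end{theorem}
\begin{proof}
We work on $\mathcal{G}$. In the case of known noise, (\ref{eq:jstar}) and (\ref{eq:kappa}) remain true for the modified $j_*$, and the conclusion of Theorem \ref{thm:threshold} is trivial. The same argument therefore covers both cases.

By Lemma \ref{lem:fit}, every label given by a run with $b\le b^\circ$ equals $\one\{g(x)>\hat\theta\}$. If such a label differs from $\phi_*(x)=\one\{g(x)\ge\theta\}$, then $|g(x)-\theta|\le|\hat\theta-\theta|$. By Theorem \ref{thm:threshold} and Lemma \ref{lem:theta}, this implies $x\in B_{j_*}$.

It remains to consider the points that have no label after the run with $b=b^\circ$. Let $Q$ be examined in that run at a level $j\le j_*$. Every $x\in U_Q$ satisfies
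\begin{align*}
\gamma|f(x)|\le|g(x)-\theta|\le2We_j+|\hat\theta-\theta|\le(4W\kappa+2^\beta)\eps_j,
\end{align*}
so $U_Q\subseteq Q\cap B_j$. The search keeps the cells with the largest undecided sets, and $e_j\ge\eps_j$. Hence the undecided sets of the cells dropped at level $j$ have total volume at most $T_j(m\eps_j^2)$.

A point without a label belongs to $U_Q$ for every examined cell $Q$ that contains it. So it lies either in the undecided set of a cell dropped at a level $j<j_*$, or in $B_{j_*}$. Since $2|f|\le2A\eps_j$ on $B_j$,
\begin{align*}
\exc(\hat\phi)\le2A\Big(\sum_{j<j_*}\eps_jT_j(m\eps_j^2)+\eps_{j_*}\mu(B_{j_*})\Big)\le2A(j_*+1)\Psi(\eta,m).
\end{align*}
Finally, $j_*+1\lesssim\lambda$ by (\ref{eq:jstar}).
\end{proof}

\begin{theorem}\label{thm:rates}
Uniformly over $\cP(L)$, Algorithm \ref{alg:main} satisfies $\E\,\exc(\hat\phi)=\tilde O(n^{-r_1})$. If $\beta\le2$ and $\alpha\beta>1$, it satisfies $\E\,\exc(\hat\phi)=\tilde O(n^{-r_2})$. With known noise probabilities, and in particular over $\cP_0(L)$, these bounds hold with $d_*=0$ and without Assumptions \ref{as:range} and \ref{as:dim}.
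\end{theorem}
\begin{proof}
The failure event contributes at most $2n^{-3}$, so it suffices to bound $\Psi$. Assumption \ref{as:dim} gives $N_j\lesssim2^{jd_*}$. For $\Psi_0$ this is true with $d_*=0$. The definition of $j_*$ then gives $\eps_{j_*}\lesssim m^{-\beta/(2\beta+d_*)}$, and by Assumption \ref{as:margin},
\begin{align}\label{eq:lastterm}
\eps_{j_*}\mu(B_{j_*})\lesssim m^{-\beta(1+\alpha)/(2\beta+d_*)}.
\end{align}

Now fix $j<j_*$, and recall that $j+1\lesssim\lambda$. Put $d':=d-\min(\alpha\beta,1)$. By Lemma \ref{lem:band}, $T_j(m\eps^2)$ vanishes unless $mh^{2\beta}\lesssim\lambda^{\ell+1}h^{-d'}$. In that case
\begin{align*}
\eps T_j(m\eps^2)\le\eps\mu(B_j)\lesssim h^{\beta(1+\alpha)}\lesssim(\lambda^{\ell+1}/m)^{\beta(1+\alpha)/(2\beta+d')}.
\end{align*}
Together with (\ref{eq:lastterm}), this proves the first claim.

Suppose that $\beta\le2$ and $\alpha\beta>1$, so $\ell=1$. Remove every part $B_{j,H}$ whose cover in Lemma \ref{lem:band}(i) has at most $m\eps^2/(j+1)$ cells. This uses at most $m\eps^2$ cells in all. For a remaining part, write $H=h^s$ with $s\in[0,1]$. Parts (i) and (ii) of the lemma give
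\begin{align*}
h^{2\beta+d-1-s(\alpha\beta-1)}\lesssim\lambda^2/m
\qquad\text{and}\qquad
\eps\mu(B_{j,H})\lesssim h^{2\beta-s\beta(1-\alpha)}.
\end{align*}
Let $r:=\min\{2\beta/(2\beta+d-1),\ \beta(1+\alpha)/(2\beta+d-\alpha\beta)\}$. The inequality
\begin{align*}
2\beta-s\beta(1-\alpha)\ge r\,\big(2\beta+d-1-s(\alpha\beta-1)\big)
\end{align*}
holds at $s=0$ and $s=1$, and hence on $[0,1]$. So each remaining part has $\eps\mu(B_{j,H})\lesssim(\lambda^2/m)^r$, and $\eps T_j(m\eps^2)\lesssim\lambda(\lambda^2/m)^r$. Together with (\ref{eq:lastterm}), this proves the second claim.
\end{proof}

\subsubsection{On the inputs to the algorithm}
Algorithm \ref{alg:main} needs the budget $n$ and the upper bounds $\bar\beta$ and $L$. It does not use $\alpha$, $\beta$, $d_*$ or $\gamma$. The constant $A$ and the level $j_*$ appear only in the analysis.

\section{Discussion: Optimality and the price of unknown noise}
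We now ask whether another learner could do better. The next two lemmas show that neither term of (\ref{eq:psi}) can be avoided. Each starts from an arbitrary $\eta$ and constructs hard alternatives within $O(\eps_j)$ of it. In both, $A\ge1$ is arbitrary, and the constants $j_0$, $C_2$ and $L'$ do not depend on $\eta$, $j$ or $n$. The proofs are in Appendix \ref{app:lower}.

\begin{lemma}[Unexplored boundary]\label{lem:boundary}
There are constants $j_0,C_2,L'$ such that the following holds for $j\ge j_0$. Let $\eta$ satisfy Assumptions \ref{as:smooth} and \ref{as:margin}. Suppose that $N\ge C_2n\eps_j^2$ cells of level $j$ each contain at least a volume $v>0$ of $B_j$. Then $\M_0(n,L')\gtrsim\eps_jNv$. If $\eta$ also satisfies Assumptions \ref{as:range} and \ref{as:dim}, then $\M(n,L')\gtrsim\eps_jNv$.
\end{lemma}

\begin{lemma}[Hidden extremum]\label{lem:extremum}
There are constants $j_0,C_2,L'$ such that the following holds for $j\ge j_0$. If $\eta$ satisfies Assumptions \ref{as:range}--\ref{as:dim} and $N_j\ge C_2n\eps_j^2$, then $\M(n,L')\gtrsim\eps_j\mu(B_j)$.
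\end{lemma}

\begin{theorem}[Optimality]\label{thm:optimal}
Take any $d$, $\beta$, $\alpha\in(0,1]$, $d_*\in[0,d]$ and $L$. There are $c>0$ and $L'$ such that, for large $n$ and every member of $\cP(L)$, with probability at least $1-2n^{-3}$, Algorithm \ref{alg:main} satisfies
\begin{align*}
\exc(\hat\phi)\lesssim(\log n)^2\cdot\M\big(\lfloor cn/\log^4n\rfloor,\,L'\big).
\end{align*}
The same holds over $\cP_0(L)$, with $\hat\theta=1/2$ and with $\M_0$ in place of $\M$.
\end{theorem}

Consequently, if the minimax risk is $\tilde O(n^{-r})$ for every value of $L$, then so is the risk of Algorithm \ref{alg:main}. This is the sense in which it always attains the minimax exponent.

\begin{proof}
Put $n':=\lfloor m/C_2\rfloor$. By Theorem \ref{thm:instance}, it suffices to prove $\Psi(\eta,m)\lesssim\lambda\,\M(n',L')$. We may assume $\Psi>0$. Let $j$ be a level that attains the maximum in (\ref{eq:psi}). There are more than $m\eps_j^2$ cells of level $j$, so $j\ge j_0$ for large $n$.

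If $j=j_*$, Lemma \ref{lem:extremum} applies with budget $n'$ and gives the claim. If $j<j_*$, let $v_1\ge v_2\ge\cdots$ be the volumes of $B_j$ in the $2^{jd}$ cells. Bounding a harmonic sum gives
\begin{align*}
T_j(m\eps_j^2)=\sum_{N>m\eps_j^2}v_N\le(1+jd)\max_{N>m\eps_j^2}Nv_N .
\end{align*}
Apply Lemma \ref{lem:boundary} with the maximising $N$ and $v=v_N$. For $\Psi_0$ we have $m\eps_{j_*}^2<1$, so $\mu(B_{j_*})=T_{j_*}(m\eps_{j_*}^2)$, and this second argument covers every term.
\end{proof}

To obtain explicit lower bounds it is now enough to exhibit one function for each level.

\medskip\noindent\textbf{Example.}
Assume $\alpha\beta\le d$. Let $\xi:\mathbb{R}^d\to[0,1]$ be smooth, equal to $1$ for $|x|\le1/40$ and to $0$ for $|x|\ge1/20$, where $|x|$ is the Euclidean norm. For $0\le\rho\le1/40$ define
\begin{align}\label{eq:well}
\omega_\rho(x):=\xi(x)(|x|-\rho)_+^\beta+1-\xi(x).
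\end{align}
This function takes values in $[0,1]$, vanishes for $|x|\le\rho$, and is at least $\min\{(|x|-\rho)_+^\beta,1\}$. Its H\"older norm is bounded uniformly in $\rho$. Indeed, for $|x|>\rho$, the derivatives of $(|x|-\rho)^\beta$ of each order $i\le\ell+1$ are $O((|x|-\rho)^{\beta-i})$ uniformly in $\rho$.

Fix a level $j$ with $\eps\le1/2$, and put $\Omega_\rho(x):=(1-\eps)\omega_\rho(x)+\eps\,\omega_0(x/h)$. This function also has bounded H\"older norm. It vanishes at $0$, is at most $\eps$ for $|x|\le\rho$, and equals $1$ for $|x|\ge1/20$. Moreover,
\begin{align}\label{eq:sublevel}
\Omega_\rho(x)\le t\quad\Longrightarrow\quad
|x|\le\begin{cases}t^{1/\beta}&\text{if }t<\eps,\\ \rho+(2t)^{1/\beta}&\text{if }\eps\le t<1/2.\end{cases}
\end{align}

Fix an integer $k$ with $1\le k\le1/\alpha$. Choose a smooth $q:[0,1]\to[1/4,3/4]$, equal to $1/4$ on $[0,1/4]$ and to $3/4$ on $[3/4,1]$, such that $q-1/2$ has a zero of order exactly $k$ at $1/2$ and at most one other zero, which is simple. Let $z_0,z_1,z_2$ have first coordinates $1/8$, $13/16$, $15/16$, and all other coordinates $1/2$. With $\rho:=h^{1-d_*/d}/40$ and $\rho':=h^{\alpha\beta/d}/40$, define
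\begin{align*}
\eta(x):=q(x_1)-\frac{1-\Omega_\rho(x-z_0)}4+\frac{1-\omega_0(x-z_1)}4-\frac{1-\Omega_{\rho'}(x-z_2)}4 .
\end{align*}

The three modifications of $q$ have disjoint supports, and $\eta(z_0)=0$, $\eta(z_1)=1$, $\eta(z_2)=1/2$. Thus Assumptions \ref{as:range} and \ref{as:smooth} hold. For the other two, it is enough to consider $t<1/8$. By (\ref{eq:sublevel}),
\begin{align*}
\mu(|f|\le t)\lesssim t^{1/k}+t^{d/\beta}+\eps^\alpha\one\{4t\ge\eps\}\lesssim t^\alpha .
\end{align*}
The number of cubes needed in Assumption \ref{as:dim} is $\lesssim1+(\rho/t^{1/\beta})^d\one\{4t\ge\eps\}\lesssim t^{-d_*/\beta}$. So Assumptions \ref{as:range}--\ref{as:dim} hold with a constant that does not depend on $j$. Taking $A=1$, we have:
\begin{enumerate}
\item[(a)] $N_j\gtrsim h^{-d_*}$ and $\mu(B_j)\gtrsim\eps^\alpha$, because of the balls of radii $\rho$ and $\rho'$ about $z_0$ and $z_2$;
\item[(b)] $\gtrsim h^{\alpha\beta-d}$ cells near $z_2$ each contain a volume $\gtrsim h^d$ of $B_j$, because $\rho'\gtrsim h$;
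\item[(c)] if $k\le\beta$, then $h^{1-d}$ cells along $\{x_1=1/2\}$ each contain a volume $\gtrsim h^{d-1}\eps^{1/k}$ of $B_j$.
\end{enumerate}

\begin{theorem}[Minimax rates]\label{thm:minimax}
Suppose that $\alpha\beta\le d$ and that $L$ is sufficiently large. Then
\begin{align*}
n^{-r}\lesssim\M(n,L)\le\tilde O(n^{-r})
\end{align*}
holds in each of the following cases:
\begin{enumerate}
\item[(i)] $r=r_1$, if $\alpha\beta\le1$, or $1/\alpha$ is an integer, or $d_*\ge d-1$;
\item[(ii)] $r=r_2$, if $\beta\le2$ and $\alpha\beta>1$.
\end{enumerate}
The same statements hold for $\M_0(n,L)$ with $d_*=0$.
\end{theorem}
\begin{proof}
The upper bounds are Theorem \ref{thm:rates}. For each of (a), (b) and (c), choose the least $j$ at which the stated lower bound on the number of cells reaches $C_2n\eps_j^2$. Then $\eps_j\asymp n^{-\beta/(2\beta+d')}$, with $d'$ equal to $d_*$, $d-\alpha\beta$ and $d-1$, respectively. Lemma \ref{lem:extremum} in case (a), and Lemma \ref{lem:boundary} in cases (b) and (c), give lower bounds of order
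\begin{align*}
n^{-\frac{\beta(1+\alpha)}{2\beta+d_*}},\qquad
n^{-\frac{\beta(1+\alpha)}{2\beta+d-\alpha\beta}},\qquad
n^{-\frac{\beta(1+1/k)}{2\beta+d-1}}.
\end{align*}
The third holds for every integer $1\le k\le\min(\beta,1/\alpha)$. All three apply to $\M$, and the last two apply to $\M_0$. When $d_*=0$, the first is implied by the second.

If $\alpha\beta\le1$, the first two bounds give $r_1$. If $\alpha\beta>1$ and $1/\alpha$ is an integer, the first and the third with $k=1/\alpha$ give $r_1$. If $\alpha\beta>1$ and $d_*\ge d-1$, the first gives $r_1$. In case (ii), the three bounds with $k=1$ give $r_2$.
\end{proof}

For clean labels, the second lower bound in this proof is that of \citet{minsker2012}, and the third with $k=1$ is that of \citet{lck2017}. Theorem \ref{thm:minimax} shows that Minsker's lower bound is tight for every $\beta$ when $\alpha\beta\le1$. For example, at $d=\beta=2$ and $\alpha=1/2$, the passive exponent is $1/2$, the conjectured active exponent is $6/11$, and the true one is $3/5$. For $1<\beta\le2$ and $d\ge2$, Minsker's lower bound remains tight up to $\alpha=(2\beta+d+1)/(4\beta+d-1)$. Between that value and $\alpha=1$, the rate no longer improves with the margin. For $\beta>2$, zeros of higher order produce further obstructions at $\alpha=1/2,1/3,\dots$, so formula (\ref{eq:r2}) does not extend.

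The price of unknown noise is easiest to read when $\alpha\beta\le1$. If $d_*\le d-\alpha\beta$, it is at most logarithmic. If $d_*>d-\alpha\beta$, it is polynomial. At $d_*=d$, where only identifiability is assumed, the active exponent equals the passive one. The reason is that a small dip in $g$, far from the decision boundary, changes the threshold everywhere, and the learner has to search for it.

This difficulty disappears if $\eta$ is promised to equal $0$ and $1$ on balls of a known radius, in the spirit of \citet{scott2015}. Measuring $g$ on a fixed finite grid then gives $|\hat\theta-\theta|\le m^{-1/2}$. By (\ref{eq:jstar}), the proof of Theorem \ref{thm:instance} yields the bounds for known noise.

\section{Conclusions}
We gave an adaptive active learner that attains the minimax exponent under unknown asymmetric label noise, for all smoothness levels and all margin exponents $\alpha\in(0,1]$. The cost of not knowing the noise is governed by the size of the nearly extremal set, and it ranges from a logarithmic factor to the whole advantage of active learning. For clean labels, the same analysis improves the best known rate for every $\beta>1$ and $0<\alpha<1$.

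Theorem \ref{thm:minimax} does not evaluate the exponent when $\alpha\beta>d$, or when $\beta>2$, $\alpha\beta>1$, $1/\alpha$ is not an integer and $d_*<d-1$. In those cases Theorem \ref{thm:optimal} still applies, and what remains is the geometric problem of maximising $\Psi$ over the class. We have not tried to optimise the logarithmic factors.

\appendix
\section{Proofs of Lemmas \ref{lem:boundary} and \ref{lem:extremum}}\label{app:lower}
Write $h=2^{-j}$ and $\eps=h^\beta$. A perturbation of size $\eps$ may violate the margin condition at scales below $\eps$. We first show that a random shift restores it.

\begin{lemma}\label{lem:shift}
Let $f$ satisfy Assumption \ref{as:margin}, and let $a>0$. Suppose that the measurable functions $(f_u)_{u\in[-1,1]}$ satisfy $|f_u-f|\le a\eps$ on $\X$, and $f_u=f_0+u\eps$ on $S:=\{|f|\le(a+1)\eps\}$. If $u$ is uniform on $[-1,1]$, then with probability at least $7/8$,
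\begin{align*}
\mu(|f_u|\le t)\le24L(a+1)^\alpha t^\alpha\qquad\text{for all }t>0.
\end{align*}
\end{lemma}
\begin{proof}
For $t\ge\eps$ we have $\{|f_u|\le t\}\subseteq\{|f|\le(a+1)t\}$, which suffices. For $t<\eps$ the set lies in $S$, and we may assume $\mu(S)>0$. Its volume is $\nu([u\eps-t,u\eps+t])$, where $\nu$ is the image of $\mu|_S$ under $-f_0$. The Hardy--Littlewood maximal inequality states that, for $s>0$, the set
\begin{align*}
\Big\{y\in\mathbb{R}:\ \sup_{t>0}\frac{\nu([y-t,y+t])}{2t}>s\Big\}
\end{align*}
has length at most $3\mu(S)/s$. With $s=12\mu(S)/\eps$, the point $u\eps$ avoids this set with probability at least $7/8$. In that event, for all $t<\eps$,
\begin{align*}
\mu(|f_u|\le t)\le24\mu(S)\,t/\eps\le24L(a+1)^\alpha\eps^{\alpha-1}t\le24L(a+1)^\alpha t^\alpha,
\end{align*}
where the last step uses $\alpha\le1$.
\end{proof}

Both constructions use the following functions. Let $\chi:\mathbb{R}\to[0,1]$ be smooth, equal to $1$ on $[3/8,5/8]$ and to $0$ outside $[1/4,3/4]$. Then $\|\chi\circ\eta\|_\beta\lesssim1$. For a cell $Q$ of level $j$, let $\psi_Q$ be a translated and rescaled copy of a fixed smooth bump with values in $[0,1]$. It equals $1$ on $Q$ and vanishes at $\ell_\infty$-distance $h/2$ or more from $Q$.

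From any $N$ cells we can select a family $\cS$ of at least $N/3^d$ cells whose integer coordinates are congruent modulo $3$. These cells are at least $2h$ apart. Their bumps have disjoint supports, and $\|\eps\sum_{Q\in\cS}\sigma_Q\psi_Q\|_\beta\lesssim1$ for all signs $\sigma_Q$.

We fix a learner and use the chain rule for relative entropy in the following form. Suppose that two observed regression functions agree outside a set $V$, and that on $V$ they differ by $O(\eps)$ and are bounded away from $0$ and $1$. Then the laws $P,P'$ of the learner's transcript satisfy
\begin{align}\label{eq:kl}
\mathrm{KL}(P\,\|\,P')\lesssim\eps^2\,\E_P[\text{number of queries in }V].
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:boundary}]
Select $\cS$ from the $N$ given cells. For $\sigma\in\{-1,1\}^{\cS}$ and $u\in[-1,1]$, take $p_0=p_1=0$ and
\begin{align*}
\eta_{\sigma,u}:=\eta+(A+2)\eps\sum_{Q\in\cS}\sigma_Q\psi_Q+u\eps\,\chi\circ\eta .
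\end{align*}

We first check the assumptions. The H\"older norms are bounded. Each $Q\in\cS$ meets $B_j$, and $\eta$ varies by $O(h^{\min(\beta,1)})$ on the support of $\psi_Q$. So for $j\ge j_0$ the perturbation is supported in $\{1/4\le\eta\le3/4\}$, and there $\eta_{\sigma,u}\in[1/8,7/8]$. The extreme values of $\eta$, and the sets in Assumption \ref{as:dim} with $t<1/8$, are therefore unaffected whenever Assumption \ref{as:range} holds. For each $\sigma$, Lemma \ref{lem:shift} applies with $a=A+3$. Hence, for a suitable $L'$, a uniformly random pair $(\sigma,u)$ gives a member of the relevant class with probability at least $7/8$.

For $Q\in\cS$, choose $E_Q\subseteq Q\cap B_j$ of volume $v$. On $E_Q$ we have $\sigma_Q(\eta_{\sigma,u}-1/2)\ge\eps$. Let $Z_Q$ be the fraction of $E_Q$ on which $\hat\phi\ne\one\{\sigma_Q=1\}$, and let $Z\in[0,1]$ be the average of the $Z_Q$. Then $\exc(\hat\phi)\ge2\eps|\cS|vZ$.

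Let $\sigma^Q$ be $\sigma$ with the sign at $Q$ reversed. The supports of the bumps are disjoint, so (\ref{eq:kl}), Pinsker's inequality and Jensen's inequality give
\begin{align*}
\frac1{|\cS|}\sum_{Q\in\cS}\mathrm{TV}(P_{\sigma,u},P_{\sigma^Q,u})\lesssim\sqrt{\frac{n\eps^2}{|\cS|}} .
\end{align*}
For large $C_2$, the left side is at most $1/2$. For a fixed classifier, reversing $\sigma_Q$ turns $Z_Q$ into $1-Z_Q$. Therefore
\begin{align*}
\E_{\sigma,u}Z_Q+\E_{\sigma^Q,u}Z_Q\ge1-\mathrm{TV}(P_{\sigma,u},P_{\sigma^Q,u}).
\end{align*}
Averaging over $Q$, $\sigma$ and $u$ gives $\E Z\ge1/4$. The pairs outside the class contribute at most $1/8$ to this mean. Some pair in the class thus has $\E_{\sigma,u}Z\ge1/8$, and its expected excess risk is at least $\eps Nv/(4\cdot3^d)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extremum}]
We may assume $\mu(B_j)>0$. After exchanging the classes if necessary, at least $N_j/2$ cells meet $\{\eta\le A\eps\}$. Select $\cS$ from them. For $j\ge j_0$ we have $\eta<1/8$ within distance $h$ of each $Q\in\cS$.

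\emph{The hypotheses.} Put $p:=(1-\gamma)/2$. For $u\in[-1,1]$, the null hypothesis has $p_0=p_1=p$ and regression function
\begin{align*}
\eta_u:=\eta+(u-A-2)\,\eps\,\chi\circ\eta .
\end{align*}
For $Q\in\cS$, let $x_Q$ minimise $\eta-(5A+9)\eps\psi_Q$. The minimum lies between $-(5A+9)\eps$ and $-(4A+9)\eps$, so $x_Q$ is in the support of $\psi_Q$. With $\omega_0$ as in (\ref{eq:well}), define
\begin{align*}
s_Q(x):=(5A+9)\eps\psi_Q(x)+\eps\Big(1-\omega_0\Big(\frac{x-x_Q}h\Big)\Big),\qquad
\delta_Q:=s_Q(x_Q)-\eta(x_Q).
\end{align*}
Then $(4A+10)\eps\le\delta_Q\le(5A+10)\eps$. The functions $s_Q$ have disjoint supports, all contained in $\{\eta<1/8\}$. The alternative hypothesis indexed by $Q$ has
\begin{align*}
\eta_{Q,u}:=\frac{\eta_u-s_Q+\delta_Q}{1+\delta_Q},\qquad p_0=p-\gamma\delta_Q,\qquad p_1=p.
\end{align*}
For $j\ge j_0$ we have $\delta_Q\le1$ and $p_0\ge p/2$, and Assumption \ref{as:gap} holds. By (\ref{eq:g}), the observed regression functions under the null and the alternative are $p+\gamma\eta_u$ and $p+\gamma(\eta_u-s_Q)$.

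\emph{The assumptions.} The H\"older norms are bounded. The function $\eta_u$ differs from $\eta$ only where $\eta\in[1/4,3/4]$, and only by $O(\eps)$, so it inherits Assumptions \ref{as:range} and \ref{as:dim}. For the same reason, $x_Q$ also minimises $\eta_u-(5A+9)\eps\psi_Q$. Consequently $\eta_{Q,u}(x_Q)=0$, and
\begin{align}\label{eq:growth}
\eta_{Q,u}(x)\ge\frac\eps2\,\omega_0\Big(\frac{x-x_Q}h\Big)\ge\frac12\min\{|x-x_Q|^\beta,\eps\}.
\end{align}
Also $\max\eta_{Q,u}=1$, so Assumption \ref{as:range} holds.

For $t\ge\eps/4$, Assumption \ref{as:dim} passes from $\eta$ to $\eta_{Q,u}$ with a larger constant, because the two functions differ by $O(\eps)$. For $t<\eps/4$, inequality (\ref{eq:growth}) places $\{\eta_{Q,u}\le t\}$ in a ball of radius $(2t)^{1/\beta}$, while $\{\eta_{Q,u}\ge1-t\}\subseteq\{\eta\ge1-2t\}$. So Assumption \ref{as:dim} holds for all $t$.

Finally, Lemma \ref{lem:shift} applies to $\eta_u-1/2$ and to
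\begin{align}\label{eq:alt}
(1+\delta_Q)(\eta_{Q,u}-1/2)=\eta_u-1/2-s_Q+\delta_Q/2 .
\end{align}
Hence, for a suitable $L'$ and each $Q$, both hypotheses belong to $\cP(L')$ with probability at least $3/4$ over a uniform $u$.

\emph{The risk.} Draw $u$ and $Q\in\cS$ uniformly and independently. By Markov's inequality, with probability at least $1/2$, the expected number of queries in the support of $s_Q$ under the null is at most $2n/|\cS|$. We can therefore fix $(Q,u)$ for which this holds and both hypotheses are in $\cP(L')$. By (\ref{eq:kl}) and Pinsker's inequality, for large $C_2$ the two laws of the transcript are within $1/2$ in total variation.

On $B_j$ we have $\chi\circ\eta=1$ and $s_Q=0$, so $-(2A+3)\eps\le\eta_u-1/2\le-\eps$. By (\ref{eq:alt}) and $\delta_Q/2\ge(2A+5)\eps$, we also have $\eta_{Q,u}-1/2\ge\eps$ there. Let $Z$ be the fraction of $B_j$ on which $\hat\phi=1$. The excess risk is at least $2\eps\mu(B_j)Z$ under the null, and at least $2\eps\mu(B_j)(1-Z)$ under the alternative. The mean of $Z$ under the null and the mean of $1-Z$ under the alternative sum to at least $1/2$. Thus one of the two expected excess risks is at least $\eps\mu(B_j)/2$.
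\end{proof}

\end{document}
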